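# Static Divergence of a Thin Cable in an Oblique Navier–Stokes Wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clamped cable obeying the linear beam equations is placed in a steady three-dimensional Navier–Stokes flow. Its thickness is small compared with the viscous length, and its span is at least this length. The wind deviates from the normal direction by an angle strictly between $0^\circ$ and $60^\circ$.

As the thickness tends to zero, the solvability of this free boundary problem is decided by a number $\kappa$ which compares the drag with the stiffness. The critical value is $\kappa_*=219.6\ldots$

If the cable is thin enough, an equilibrium exists for all $\kappa$ up to any given value below $\kappa_*$. For $\kappa$ in any given compact interval above $\kappa_*$, a thin enough cable has no equilibrium with finite Dirichlet integral, however large the displacement is allowed to be.

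**AMS Mathematics Subject Classification.** 74F10, 35Q30, 76D03, 35R35

**Key words.** fluid-structure interaction, free boundary problem, steady Navier–Stokes equations, non-existence, static divergence, resistive force theory

## 1 Introduction

Murea and Maday [19] proposed a model for an electric cable exposed to the wind. The median thread satisfies the clamped beam equations and carries the cross sections with it. The fluid fills the rest of the space.

They used the Stokes equations and treated the no-slip condition by least squares. They obtained a minimizer and asked when the minimum is zero, that is, when the coupled problem really has a solution.

We consider this question with a prescribed wind at infinity and with the inertia of the fluid included.

For related steady models, solutions have been constructed for small data [2, 9, 10, 17]. For a rigid body held by linear springs, they exist at every wind speed [3, 4]. The cable of [19] can touch neither a wall nor itself, so one might expect the same for it.

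This expectation is false. In an oblique Navier–Stokes wind, the load on a thin cable remains proportional to its deformed length, and it can exceed the elastic force at every amplitude. In aeroelasticity, such a loss of equilibrium is called static divergence.

To prove it, every weak solution must be excluded, although neither the shape of the cable nor the flow is known. Two estimates make this possible. The first bounds the drag even if the cable folds into a dense screen. The second shows that an arbitrarily long cable, where it is transversal to the wind, cannot shelter in a large region of slow fluid.

The main result is Theorem 2. It gives the exact threshold between existence and non-existence in the limit of small thickness, under the assumptions (2.2) below.

## 2 Notations

The units are chosen so that the density, the viscosity and the component of the wind normal to the undeformed cable are equal to one. The wind is
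$$U=(k,1,0).$$
We write $x=(x_1,x')$, with $x'=(x_2,x_3)$.

Let $S$ be a connected open Lipschitz subset of the unit disc, containing the origin. The cable has cross section $\varepsilon S$, span $L$ and stiffness $D>0$. Its displacement $u=(u_2,u_3)$ belongs to $H=(H_0^2(]0,L[))^2$. The elements of $H$ are extended by zero. The cable occupies
$$K=K_u=\{x;\ 0\le x_1\le L,\ x'-u(x_1)\in\varepsilon\overline S\},$$
and the fluid occupies the Lipschitz domain $\mathbb R^3\setminus K$. We set
$$\Lambda=\log\frac1\varepsilon,\qquad \kappa=\frac{2\pi L^3}{D\Lambda}.\tag{2.1}$$
In physical units, $\kappa=2\pi\mu WL_0^3/\big(D_0\log(\nu/Wa)\big)$. Here $\mu,\nu$ are the dynamic and kinematic viscosities, $W$ is the normal wind speed, and $a,L_0,D_0$ are the thickness, span and stiffness.

Throughout the paper, $\kappa_2$ is an arbitrary fixed positive number and
$$0<|k|<\sqrt3,\qquad L\ge1,\qquad 0<\kappa\le\kappa_2 .\tag{2.2}$$
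In particular $D^{-1}\le C\Lambda$. The positive constants $C,c$ depend on $S,k,\kappa_2$ and on their subscripts, but never on $\varepsilon$, $L$ or $D$. The thickness $\varepsilon$ is always assumed small in terms of the same quantities.

The median thread $\gamma$ is parametrized by $X(t)=(t,u(t))$, $0\le t\le L$. Its length is $\ell\ge L$, its arc length is $s$ and its unit tangent is $T$. The normalized thread is
$$Z(\tau)=\frac{X(L\tau)}{\ell}=(\alpha\tau,Y(\tau)),\qquad \alpha=\frac L\ell,\qquad \int_0^1|Z'|\,d\tau=1 .$$

Finally, $d(x)=\operatorname{dist}(x,K)$ and $K^r=\{d<r\}$. The volume of $K^r$ is at most $C\ell r^2$ for $\varepsilon\le r\le1$.

## 3 Variational formulation for the fluid-cable equations

We set
$$a_S(u,\psi)=D\int_0^Lu''\cdot\psi''\,dt,\qquad a_F(v,w)=\int_{\mathbb R^3}\nabla v:\nabla w+(v\cdot\nabla v)\cdot w\;dx .$$

**Definition.** An *equilibrium* is a pair $(u,v)$ with
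$$u\in H,\quad v-U\in L^6(\mathbb R^3),\quad \nabla v\in L^2(\mathbb R^3),\quad \operatorname{div}v=0,\quad v=0\text{ on }K_u,$$
such that
$$a_S(u,\psi)+a_F(v,w)=0\tag{3.1}$$
for all $\psi\in H$ and all compactly supported, divergence free $w\in H^1(\mathbb R^3)$ equal to $(0,\psi(x_1))$ near $K_u$.

The choice $\psi=0$ gives the Navier–Stokes equations, with a pressure $p$ which is locally square integrable up to the boundary. The other choices say that the beam is loaded by the transversal resultant of the fluid stress. There is no other load.

Until the end of Section 5, $(u,v)$ is an equilibrium and $E=\int|\nabla v|^2$. For a divergence free Lipschitz field $\Psi$ on $\mathbb R^3$, we set
$$\mathcal F(\Psi)=-a_F(v,w),$$
where $w\in H^1$ is divergence free, compactly supported and equal to $\Psi$ near $K$. This number does not depend on $w$. The equation (3.1) becomes
$$\int_0^1Y''\cdot\phi''\,d\tau=\frac{\kappa\Lambda}{2\pi\ell}\,\mathcal F\big(0,\phi(x_1/L)\big),\qquad\phi\in (H_0^2(]0,1[))^2 .\tag{3.2}$$

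We use the following property of exterior solutions with finite Dirichlet integral and non-zero limit at infinity [8, Theorem X.6.4]. Outside a large ball, and after adding a constant to $p$,
$$v-U\in L^3\cap L^\infty,\qquad\nabla v\in L^{3/2},\qquad p\in L^2 .\tag{3.3}$$
No bound on these norms will be needed.

Let $w$ correspond to $\Psi=U$, and test the fluid equations with $w+\chi(x/r)(v-U)$, where $\chi$ is a cut-off function. By (3.3), the terms containing $\nabla\chi$ vanish as $r\to\infty$. Hence
$$\mathcal F(U)=E .\tag{3.4}$$

**Lemma 1** *For $y\in K$ and $0<r\le3$,*
$$\int_{B(y,r)}|v|^2\le Cr^2\log\Big(2+\frac r\varepsilon\Big)\int_{B(y,r)}|\nabla v|^2 .\tag{3.5}$$
*Moreover,*
$$\int_{K^1}|v|^2\le C\Lambda E,\qquad\int_{K^1\setminus K}\frac{|v|^2}{d^2}\le C\Lambda^2E .\tag{3.6}$$

**Proof.** Let $B=B(y,r)$ and let $v_B$ be the mean of $v$ on $B$. If $r\le10\varepsilon$, the cross section through $y$ covers a fixed fraction of an equatorial disc of $B$, and $v$ has zero trace on it. The trace and Poincaré inequalities in $W^{1,1}$ give
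$$|v_B|\le Cr^{-2}\int_B|\nabla v|,\tag{3.7}$$
which implies (3.5).

Let $r>10\varepsilon$ and $n=\lfloor r/8\varepsilon\rfloor$. Since $K$ is connected and has diameter at least one, it contains points $y_j$ with $|y_j-y|=j\varepsilon$, $1\le j\le n$. Apply (3.7) to $B(y_j,\varepsilon)$, compare the mean on this ball with $v_B$ by the Riesz potential estimate, and average over $j$:
$$|v_B|\le\frac Cn\sum_j\int_B\frac{|\nabla v(x)|}{(\varepsilon+|x-y_j|)^2}\,dx .$$
The $L^2$ product of the kernels of indices $i$ and $j$ is at most $C/(\varepsilon(1+|i-j|))$. Thus $|v_B|^2\le Cr^{-1}\log(2n)\int_B|\nabla v|^2$, and (3.5) follows.

A covering argument now gives $\int_{K^r}|v|^2\le Cr^2\Lambda E$ for $r\le1$. We sum over dyadic $r$ to treat the region $\varepsilon\le d<1$ in (3.6). Where $d<\varepsilon$, (3.7) gives the pointwise Hardy inequality $|v|\le Cd\,\mathcal M|\nabla v|$, as in [13]. The maximal operator $\mathcal M$ is bounded on $L^2$. □

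We set $g=|\nabla v|+\mathbf 1_{K^1\setminus K}|v|/d$. Then $\int g^2\le C\Lambda^2E$ and, for $w$ supported in $K^1$,
$$|a_F(v,w)|\le\int|\nabla v||\nabla w|+\int g^2\,d\,|w| .\tag{3.8}$$

**Lemma 2** *Let $A\in H^2\cap L^\infty$ be supported in $K^{1/4}$, with $\operatorname{curl}A=\Psi$ near $K$. Then*
$$|\mathcal F(\Psi)|\le CE^{1/2}\|\nabla^2A\|_{L^2}+C\Lambda^2E\,\|A\|_{L^\infty}.$$

**Proof.** Let $(\chi_Q)$ be a Whitney partition of unity of the fluid domain. It is subordinate to cubes $Q$ of bounded overlap, whose diameters are comparable to, and smaller than, their distances to $K$. Let $A_Q$ be the projection of $A$ on the affine fields in $L^2(Q)$.

By the Poincaré inequality, the series $B=\sum\chi_Q(A-A_Q)$ converges in $H^2$, and $\|\nabla^2B\|_{L^2}\le C\|\nabla^2A\|_{L^2}$. Each term has compact support in the fluid, so $a_F(v,\operatorname{curl}B)=0$. In the fluid, $A-B=\sum\chi_QA_Q$, whence $|\nabla(A-B)|\le C\|A\|_{L^\infty}/d$. We apply (3.8) to $\operatorname{curl}(A-B)$. □

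The next lemma says that rapid bending requires a large dissipation. For an interval $J$, we set $E_J=\int_{J\times\mathbb R^2}g^2$.

**Lemma 3** *Let $J\subset[0,L]$ be a closed interval of length $h\le1/4$, and let $\lambda=\varepsilon+h+\int_J|u'|$. There is a polynomial $q$ of degree at most three, with values in $\mathbb R^2$, such that*
$$\|u'-q\|_{L^\infty(J)}\le C\Lambda\big(h^{3/2}(E_J\lambda)^{1/2}+h^3E_J\big).$$

**Proof.** Let $\chi(x')$ equal one within distance $h$ of $u(J)+\varepsilon\overline S$ and vanish beyond distance $2h$, with $|\nabla^j\chi|\le Ch^{-j}$. Its support has area at most $C\lambda$.

Let $\xi\in(H_0^3(J))^2$ with $\|\xi'''\|_{L^2}=1$. The field
$$w=\big(-\xi(x_1)\cdot\nabla\chi(x'),\ \chi(x')\xi'(x_1)\big)$$
is divergence free and equals $(0,\xi')$ near $K$. On its support, $d\le3h$, $|w|\le Ch^{3/2}$ and $|\nabla w|\le Ch^{1/2}$. From (3.1) and (3.8),
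$$D\Big|\int_Ju''\cdot\xi'''\Big|\le C\big(h(E_J\lambda)^{1/2}+h^{5/2}E_J\big).$$
The third derivatives of the elements of $H_0^3(J)$ form the orthogonal complement of the quadratic polynomials. We have thus bounded the $L^2(J)$ distance from $u''$ to these polynomials. One integration gives the result. □

## 4 Estimate of the drag for an arbitrary displacement

The constants in the usual Hopf extension depend on the shape of the obstacle. We shall instead divide the wind into thin tubes and lead each of them between the strands of the cable. Lemma 3 will pay for the narrow passages.

Let $R\ge1$, and let $\psi:\mathbb R\to\mathbb R^2$ satisfy
$$\|\psi\|_{L^\infty}+\|\psi'\|_{L^\infty}+\|\psi''\|_{L^2}\le R .\tag{4.1}$$
Set $\xi(t)=\int_0^t\psi$ and $y=u-\xi$. In the coordinates $(t,\widehat x)=(x_1,x'-\xi(x_1))$, the field $(1,\psi(x_1))$ becomes $(1,0,0)$. The cable is then contained in
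$$\widehat K=\{(t,\widehat x);\ 0\le t\le L,\ |\widehat x-y(t)|\le\varepsilon\}.$$
It is convenient to regard $t$ as a time. We fix
$$\varepsilon\le\rho\le\varepsilon^{1/2},\qquad M=10^6,\qquad N=1024M .$$

For each $z\in\rho\mathbb Z^2$, we divide $[0,L]$ into *windows* $[t_i,t_{i+1}]$, starting from $t_0=0$.

- If $|y(t_i)-z|\ge3M\rho$, then $t_{i+1}$ is the first later time at which $|y-z|=2M\rho$. The window is an *absence*.
- Otherwise, $t_{i+1}$ is the first later time at which $|y-y(t_i)|=\rho$. The window is a *step*.

If there is no such time, we take $t_{i+1}=L$. The process ends because $y$ is Lipschitz. We add the absences $]-\infty,0]$ and $[L,\infty[$, and we merge adjacent absences.

An absence is *long* if its length is at least $2\rho$. Between two consecutive long absences, we group the windows into *blocks* of $N$ consecutive windows, leaving a final remainder of fewer than $N$. A block, regarded as an interval $I$, is *fast* if $|I|<\rho$.

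**Lemma 4** *Summing over all $z$ and all their fast blocks $I$, we have*
$$\sum_{(z,I)}\frac{\rho}{|I|^3}\le C_R\Lambda^4(E+\ell).$$

**Proof.** I) A block contains at least $N/2$ steps, of which at most one is cut short at $t=L$. During a step, $y$ stays in the disc $\Delta_z$ of centre $z$ and radius $4M\rho$. Thus
$$\int_I|y'|\,\mathbf 1_{\Delta_z}(y)\,dt\ge N\rho/4 .\tag{4.2}$$
To each fast block $I$ we assign an interval $J=[jh/2,jh/2+h]\subset[0,L]$ containing it, where $h=2^{-i}L$ and $2|I|\le h<4|I|$. Let $n_J$ be the number of pairs $(z,I)$ assigned to $J$.

Fix $J$ with $n_J\ge1$, and set $\lambda_J=\int_J|y'|\ge\rho$. Let $q$ be a best uniform approximation of $y'$ on $J$ by polynomials of degree at most three, and let $\delta$ be the error. We choose orthonormal coordinates in the plane such that both components satisfy $\|q_a\|_{L^\infty(J)}\ge\|q\|_{L^\infty(J)}/\sqrt2$. Set
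$$J_a=\{t\in J;\ |q_a(t)|\le\delta\},\qquad B_J=\sum_a\int_{J_a}|y_a'| .$$
The set $J\setminus J_a$ has at most four components, and $y_a$ is monotone on each of them.

II) We prove that
$$n_J\,\rho\le CB_J .\tag{4.3}$$
Consider the strips $\Sigma=\{8jM\rho\le\widehat x_a\le(8j+16)M\rho\}$, $j\in\mathbb Z$. Let $V_\Sigma$ and $B_\Sigma$ be the integrals of $|y_a'|\mathbf 1_\Sigma(y)$ over $J$ and $J_a$ respectively. By monotonicity,
$$V_\Sigma\le64M\rho+B_\Sigma .$$
By (4.2), for each pair $(z,I)$ there is an index $a$ with $\int_I|y'_a|\mathbf 1_{\Delta_z}(y)\ge128M\rho$. Attach the pair to a strip of this index containing $\Delta_z$. Such a strip satisfies $V_\Sigma\ge128M\rho$, hence $V_\Sigma\le2B_\Sigma$.

A given time belongs to at most $C$ of the sets $I\cap y^{-1}(\Delta_z)$. Therefore at most $CV_\Sigma/\rho\le CB_\Sigma/\rho$ pairs are attached to $\Sigma$. Summing over the strips gives (4.3).

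III) We have $|y_a'|\le2\delta$ on $J_a$. If $\|q\|_{L^\infty(J)}>\delta$, then $\lambda_J\le2h\|q\|_{L^\infty(J)}$, and the Remez inequality for cubics gives
$$|J_a|\le Ch\big(\delta/\|q\|_{L^\infty(J)}\big)^{1/3}\le Ch(h\delta/\lambda_J)^{1/3}.$$
Otherwise $\lambda_J\le2h\delta$, and the last bound is trivial. Hence
$$B_J\le C\min\big(h\delta,\ (h\delta)^{4/3}\lambda_J^{-1/3}\big).\tag{4.4}$$

Since $h<4\rho$, (4.3) and (4.4) imply $\delta\ge c$. The oscillation of $\psi$ on $J$ is at most $Rh$, and so at most $\delta/2$. Also $\varepsilon+h+\int_J|u'|\le C_R\lambda_J$. Lemma 3 then yields
$$h\delta\le C_R\Lambda\max\big(h^{5/2}(E_J\lambda_J)^{1/2},\ h^4E_J\big).$$
If the first term is the larger, we use the second bound in (4.4). Otherwise we use the first one. In both cases,
$$\frac{n_J\rho}{h^3}\le C_R\Lambda^{4/3}\big(h^{1/3}E_J^{2/3}\lambda_J^{1/3}+hE_J\big)\le C_R\Lambda^{4/3}h^{1/3}(E_J+\lambda_J).$$
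For fixed $h$, the sum of $E_J+\lambda_J$ is at most $C_R(\Lambda^2E+\ell)$. The factors $h^{1/3}$ form a convergent geometric series. □

Fix $\phi_0\in C_c^\infty(\mathbb R^2)$, supported in the open unit disc, whose integer translates have sum one. For $b\in\mathbb R^2$, write $\phi^b(\widehat x)=\phi_0((\widehat x-b)/\rho)$.

**Lemma 5** *For each $z\in\rho\mathbb Z^2$ there is a smooth field $a^z(t,\widehat x)\in\mathbb R^2$, supported within distance $C\rho$ of the graph of $y_{|[0,L]}$ and in $\{|\widehat x-z|\le2M\rho\}$, such that*
$$\operatorname{div}_{\widehat x}a^z=\phi^z,\qquad\partial_ta^z=0\qquad\text{near }\widehat K .\tag{4.5}$$
*It satisfies $|\nabla^ja^z|\le C\rho^{1-j}$ for $j=0,1,2$, except on one set of volume at most $C\rho^2|I|$ for each fast block $I$. On this set, $|\nabla^ja^z|\le C\rho|I|^{-j}$.*

**Proof.** If there is no step, we take $a^z=0$. For a polygonal path $P$ from $z$ to $b$, the field
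$$a_P(\widehat x)=\int_P\phi^{b'}(\widehat x)\,db'$$
is supported within distance $\rho$ of $P$, and $\operatorname{div}a_P=\phi^z-\phi^b$.

Take three unit vectors $e$ at angles of $120^\circ$. Each defines a *branch*, made of the stem $[z,z+M\rho e]$ and the head $\overline B(z+M\rho e,M\rho/4)$. Seen from $z$, the branches are separated by angles of at least $90^\circ$.

Call a step *central* if $|y(t_i)-z|<20\rho$. During any other window, $y$ comes within distance $4\rho$ of at most one branch. During an absence it comes that close to none.

Consider two consecutive long absences $W_0$ and $W_n$. In each block between them select a longest window, and call these $W_1,\dots,W_{n-1}$. We construct paths $P_1,\dots,P_n$, where $P_j$ will be used between $W_{j-1}$ and $W_j$.

For any two successive non-central windows in the list $W_0,\dots,W_n$, choose a branch which stays at distance at least $4\rho$ from $y$ during both. All the paths used between these two windows follow its stem. The path $P_j$ then goes straight to a point $b_j$ of the head.

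We require $|b_j-y(t)|\ge4\rho$ for all $t\in[0,L]$ from the beginning of $W_{j-1}$ to the end of $W_j$. This period contains at most $2N$ steps, each of which excludes a disc of radius $5\rho$. Since $50N<M^2/16$, such a point $b_j$ exists.

Between $W_{j-1}$ and $W_j$ we set $a^z=a_{P_j}$. Strictly inside $W_j$, $0<j<n$, we pass from $a_{P_j}$ to $a_{P_{j+1}}$ by a smooth convex combination, in a time $\frac12\min(|W_j|,\rho)$. In a long absence, we turn the old field off and the new one on. Each of these two changes takes a time $\rho/2$ and occurs strictly inside the absence, within $\rho$ of the corresponding end.

The choice of the $b_j$ gives the first equality in (4.5). In a non-central $W_j$, both fields vanish near $\widehat K$. In a central $W_j$, the two paths have the same stem, so the fields differ only near the head, which is far from $y$. This gives the second equality.

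The paths have length at most $C\rho$, and the window selected in a block $I$ has length at least $|I|/N$. The bounds follow. □

**Proposition 1** *Let $\psi$ satisfy (4.1), and set $\ell_\psi=\int_\gamma(1+|\psi(x_1)|)^7ds$. Then*
$$|\mathcal F(1,\psi)|\le C\Big(\frac{E\,\ell_\psi}{\Lambda}\Big)^{1/2}+C_R\,\varepsilon^{1/3}(E+\ell),$$
*where $C$ does not depend on $R$.*

**Proof.** Let $a=\sum_za^z$, evaluated at $(x_1,x'-\xi(x_1))$, and set
$$A_\rho=(a_3\psi_2-a_2\psi_3,\ -a_3,\ a_2).$$
By (4.5), $\operatorname{curl}A_\rho=(1,\psi)$ near $K$. Moreover $|A_\rho|\le C_R\rho$.

Let $\mathcal T_\rho$ be the $C\rho$-neighbourhood of the graph of $y_{|[0,L]}$, written in the original coordinates. These sets increase with $\rho$ and lie in $K^{1/4}$. Since $\psi$ varies by less than one over a distance $C\rho$,
$$\int_{\mathcal T_\rho}(1+|\psi|)^6dx\le C\rho^2\int_0^L(1+|\psi|)^6(1+|y'|)\,dt\le C\rho^2\ell_\psi .\tag{4.6}$$
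The supports of the $a^z$ have bounded overlap. Lemma 5 therefore gives
$$|\nabla^2A_\rho|\le C(1+|\psi|)^3\rho^{-1}\mathbf 1_{\mathcal T_\rho}+e_\rho,$$
where $e_\rho$ collects the terms containing $\psi'$ or $\psi''$ and the contribution of the fast blocks. By Lemma 4,
$$\|e_\rho\|^2_{L^2}\le C_R\Big(\rho^2\ell+\sum_{(z,I)}\frac{\rho^4}{|I|^3}\Big)\le C_R\,\varepsilon\,(E+\ell).$$

Let $A$ be the mean of the $A_\rho$ over the dyadic numbers $\rho\in[\varepsilon,\varepsilon^{1/2}]$. Their number is comparable to $\Lambda$. From (4.6),
$$\|\nabla^2A\|_{L^2}^2\le\frac{C\ell_\psi}{\Lambda^2}\sum_{\rho\le\rho'}\frac\rho{\rho'}+C_R\varepsilon(E+\ell)\le\frac{C\ell_\psi}\Lambda+C_R\varepsilon(E+\ell).$$
Since $|A|\le C_R\varepsilon^{1/2}$, Lemma 2 concludes the proof. □

**Proposition 2** *Every equilibrium satisfies*
$$E\le C\ell/\Lambda,\qquad\|Y''\|_{L^2}\le C .\tag{4.7}$$
*Moreover, for $\phi\in(H_0^2(]0,1[))^2$,*
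$$\Big|\int_0^1Y''\cdot\phi''\Big|\le C\big(1+\|\phi\|_{L^7}^7\big)^{1/2}+C_\phi\Lambda\varepsilon^{1/3}.\tag{4.8}$$

**Proof.** We have $U=k(1,\psi)$ with $\psi=(1/k,0)$. The first bound follows from (3.4) and Proposition 1.

Next, take $\psi=\phi(\cdot/L)$ and write $\mathcal F(0,\psi)=\mathcal F(1,\psi)-\mathcal F(1,0)$ in (3.2). Since $L\ge1$, (4.1) holds with $R=3$ whenever $\|\phi''\|_{L^2}\le1$. This gives the second bound. Consequently $|Z'|\le C$ and $\ell_\psi\le C\ell(1+\|\phi\|_{L^7}^7)$, which gives (4.8). □

## 5 Asymptotic form of the forces on the cable

In this section we consider a sequence of equilibria with $\varepsilon\to0$. The parameters $L$ and $D$ may vary, and the index is omitted. By Proposition 2, after extracting a subsequence,
$$\kappa\to\overline\kappa,\qquad Z\to\overline Z=(\overline\alpha\tau,\overline Y)\quad\text{weakly in }H^2\text{ and strongly in }C^1 .$$
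Passing to the limit in (4.8), for $\|\phi\|_{L^7}=1$, we obtain
$$\overline Y\in W^{4,7/6}(]0,1[).\tag{5.1}$$

A *regular set* is a finite union $\mathcal G$ of compact intervals of $]0,1[$ on which $\overline Z'\ne0$. We write $\gamma_{\mathcal G}=X(L\mathcal G)$. Constants may now depend on $\overline Z$ and on the regular set considered.

For $\tau_0\in\mathcal G$ and $|\tau-\tau_0|\le c$, we eventually have $|Z'(\tau)-Z'(\tau_0)|\le10^{-3}|Z'(\tau_0)|$. The rest of the thread is at distance at least $cL\ge c$ from $X(L\tau_0)$, as its first coordinate shows. Thus, within distance $c$ of a point of $\gamma_{\mathcal G}$, the thread is a single, almost straight arc.

By (4.7), $T$ is uniformly $\frac12$-Hölder in $s$ on this arc. Also, $\gamma_{\mathcal G}$ has length at most $Cr$ in each ball of radius $r$, so that
$$\int_{\gamma_{\mathcal G}}\frac1r\int_{B(x,r)}|\nabla v|^2\;ds(x)\le CE,\qquad r>0 .\tag{5.2}$$

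Let $\zeta$ be smooth, equal to one within distance $3\varepsilon$ of $\gamma$ and supported within distance $4\varepsilon$, with $|\nabla\zeta|\le C/\varepsilon$.

**Lemma 6** *Let $\mathcal G$ be a regular set. There is a smooth function $\widetilde p$ such that the distribution*
$$F=\Delta v-v\cdot\nabla v-\nabla\big((1-\zeta)p+\zeta\widetilde p\big),$$
*which is supported in $\operatorname{supp}\zeta$, satisfies*
$$|\langle F,w\rangle|\le C\ell\Lambda^{-1/2}\sup_{\operatorname{supp}\zeta}\big(|w|+\varepsilon|\nabla w|\big)\tag{5.3}$$
*for all smooth fields $w$ vanishing when $x_1\notin L\mathcal G$.*

**Proof.** Enlarge $\mathcal G$ slightly to a regular set $\mathcal G'$, and let $(x_j)$ be a maximal $\varepsilon$-separated subset of $\gamma_{\mathcal G'}$. Let $O_j$ be the hollow cylinder centred at $x_j$, with the tangent as axis, radii $2\varepsilon$ and $20\varepsilon$, and half-length $20\varepsilon$. It lies in the fluid and contains $B(x_j,10\varepsilon)\cap\operatorname{supp}\nabla\zeta$. Let $p_j$ be the mean of $p$ on $O_j$.

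By the theorem of Bogovskii [8, Section III.3], a function of mean zero and modulus at most two on $O_j$ is the divergence of some $w\in W_0^{1,4}(O_j)$, with $\|\nabla w\|_{L^2}\le C\varepsilon^{3/2}$ and $|w|\le C\varepsilon$. Hence (3.8) gives
$$\|p-p_j\|_{L^1(O_j)}\le Cm_j,\qquad m_j=\varepsilon^{3/2}\|\nabla v\|_{L^2(O_j)}+\varepsilon^2\int_{O_j}g^2 .$$
There are at most $C\ell/\varepsilon$ cylinders, with bounded overlap. By (4.7), $\sum m_j\le C\varepsilon\ell\Lambda^{-1/2}$.

If $|x_i-x_j|\le15\varepsilon$, then $|O_i\cap O_j|\ge c\varepsilon^3$, so $\varepsilon^3|p_i-p_j|\le C(m_i+m_j)$. Set $\widetilde p=\sum\chi_jp_j$, where $\chi_j\in C_c^\infty(B(x_j,10\varepsilon))$, $|\nabla\chi_j|\le C/\varepsilon$ and $\sum\chi_j=1$ on $\bigcup B(x_j,5\varepsilon)$. Then
$$\int_{\{x_1\in L\mathcal G\}}|p-\widetilde p||\nabla\zeta|+\zeta|\nabla\widetilde p|\le\frac C\varepsilon\sum m_j\le C\ell\Lambda^{-1/2}.$$
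Testing the fluid equations with $(1-\zeta)w$, we find
$$\langle F,w\rangle=-a_F(v,\zeta w)+\int(p-\widetilde p)\,w\cdot\nabla\zeta-\int\zeta\,w\cdot\nabla\widetilde p .$$
The first term is estimated by (3.8) and (4.7). □

By the definition of $F$, we have $\langle F,\Psi\rangle=\mathcal F(\Psi)$ for smooth divergence free $\Psi$.

Fix a radial function $\eta\in C_c^\infty(B(0,1))$ with $\int\eta=1$ and $\int|x|^2\eta=0$. It necessarily changes sign. We set $\eta_r=r^{-3}\eta(\cdot/r)$, $v^r=\eta_r*v$ and $V=v^1$.

The next result says that the wind reaches the cable undiminished. It does not follow from (4.7) alone: that bound allows $V$ to vary by $(\log\ell/\Lambda)^{1/2}$, and $\ell$ is unrestricted.

**Proposition 3** *Let $\mathcal I\subset\,]0,1[$ be a compact interval. Suppose that $\overline Z'\cdot n>0$ on $\mathcal I$ for some unit vector $n$ orthogonal to $U$. Then*
$$\int_{\gamma_{\mathcal I}}|V-U|\,ds=o(\ell).$$

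**Proof.** If $\ell$ is bounded, we use $\|V-U\|_{L^\infty}\le C\|v-U\|_{L^6}\le CE^{1/2}\to0$. Arguing by subsequences, we may therefore suppose that $\ell\to\infty$.

I) *Removal of the irregular arcs.* Let $0<\delta<1$. The closed set formed by the zeros of $\overline Z'$ and by $\mathbb R\setminus\,]0,1[$ can be covered by finitely many disjoint open intervals $I_i$, $i\ge1$, such that
$$\sum_i\int_{I_i\cap[0,1]}|\overline Z'|<\delta .$$
Choose smooth functions $\theta_i$, supported in $I_i$, whose sum equals one near this closed set. Let $\theta_0=1-\sum_{i\ge1}\theta_i$. Then $\theta_0$ and all the $\theta_i'$ are supported in a regular set $\mathcal G$. Constants depending on these choices are written $C_\delta$.

Take $F$ from Lemma 6 and regard the $\theta_i$ as functions of $x_1/L$. For $i\ge1$, the function $\eta*(\theta_iF)$ is supported in a ball $B_i$ of radius $r_i$, and eventually $\sum r_i\le2\delta\ell$.

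II) *The equation for $V$.* Let $\mathbb P$ be the Leray projector of $L^2(\mathbb R^3)$. Mollifying the definition of $F$ and projecting, we obtain
$$V\cdot\nabla V-\Delta V=\mathcal H:=-\operatorname{div}\mathsf C+(I-\mathbb P)\,\eta*(v\cdot\nabla v)-\mathbb P\,\eta*F,\tag{5.4}$$
where $\mathsf C=\eta*(v\otimes v)-V\otimes V$. We claim that
$$\int_{\mathbb R^3\setminus\bigcup2B_i}|\nabla\mathcal H|\le C_\delta\,\ell\Lambda^{-1/2}.\tag{5.5}$$

As in [7], the commutator is quadratic in the increments of $v$:
$$\mathsf C(x)=\frac12\iint\eta(x-y)\eta(x-z)\,(v(y)-v(z))\otimes(v(y)-v(z))\,dy\,dz .$$
The Poincaré inequality gives $\|\nabla^2\mathsf C\|_{L^1}\le CE$.

The gradient of the second term in $\mathcal H$ is $\eta*\nabla^2\Delta^{-1}\sum\partial_iv_j\partial_jv_i$. By the div-curl theorem of [5], the scalar product of a divergence free $L^2$ field and a curl free $L^2$ field belongs to the Hardy space, with norm controlled by the product of their norms. The operator $\nabla^2\Delta^{-1}$ maps this space into $L^1$. So this term also contributes at most $CE$.

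The function $\nabla\mathbb P\eta$ and its gradient are integrable. By duality, (5.3) gives
$$\|\nabla\mathbb P\,\eta*(\theta_0F)\|_{L^1}\le C_\delta\ell\Lambda^{-1/2}.$$

For $i\ge1$, set $\mu_i=\operatorname{curl}\eta*(\theta_iF)$. Let $\Xi$ be the convolution of $\eta$ with a field of modulus at most one. Let $\chi\in C_c^\infty(K^1)$ equal one on $K^{1/2}$ and have bounded derivatives. Near the support of $F$,
$$\theta_i\operatorname{curl}\Xi=\operatorname{curl}(\chi\theta_i\Xi)-\nabla\theta_i\times\Xi .$$
The first field is divergence free, so $F$ acts on it as $-a_F(v,\cdot)$. The result is bounded by $C_\delta E^{1/2}(\ell^{1/2}+\|v\|_{L^2(K^1)})$. The second field is covered by (5.3). With (3.6) and (4.7), we obtain $\|\mu_i\|_{L^1}\le C_\delta\ell\Lambda^{-1/2}$.

Now $\nabla\mathbb P\,\eta*(\theta_iF)=\nabla\operatorname{curl}(-\Delta)^{-1}\mu_i$, and $\mu_i$ has mean zero. At distance $r\ge2r_i$ from the centre of $B_i$, this function is bounded by $Cr_ir^{-4}\|\mu_i\|_{L^1}$. This proves (5.5).

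III) *A flux estimate for $|\nabla V|$.* The arc $\gamma_{\mathcal I}$ is a uniformly Lipschitz graph over the coordinate $x\cdot n$. Set $e=U/|U|$. Extend the component $x\cdot e$ of this graph to $\mathbb R$ and smooth it at a large fixed scale. We obtain a function $\varphi(x)=x\cdot e-\vartheta(x\cdot n)$ such that
$$|\varphi|\le C\text{ on }\gamma_{\mathcal I},\qquad|\nabla\varphi|\le C,\qquad|\Delta\varphi|\le\tfrac18,\qquad U\cdot\nabla\varphi\ge1 .$$
Let $\omega=1-\tanh(\lambda\varphi)$. For small constants $\lambda,c_0>0$, independent of $\delta$,
$$-V\cdot\nabla\omega-\Delta\omega\ge\frac{\lambda}{4\cosh^2(\lambda\varphi)}\qquad\text{wherever }|V-U|\le2c_0 .\tag{5.6}$$

Set $Q=|\nabla V|$. Differentiating (5.4) and using the Kato inequality, we have, in the sense of distributions,
$$V\cdot\nabla Q-\Delta Q\le Q^2+|\nabla\mathcal H| .$$
Also $\|Q\|_{L^2}+\|\nabla Q\|_{L^2}\le CE^{1/2}$.

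Let $\beta\in[0,1]$ be a product of smooth cut-off functions. The first is a function of $V$, equal to one for $|V-U|\le c_0$ and to zero for $|V-U|\ge2c_0$. The others vanish on $2B_i$ and equal one outside $4B_i$. Then $\|\nabla\beta\|_{L^2}\le C_\delta\ell^{1/2}$, and $|V|\le C$ on the support of $\beta$. Testing with $\omega\beta$ gives
$$\int Q\beta\,(-V\cdot\nabla\omega-\Delta\omega)\le C\int\beta\,(Q^2+|\nabla\mathcal H|)+C\int(Q+|\nabla Q|)|\nabla\beta| .$$
To justify this, multiply $\beta$ by a cut-off function at radius $r$. The additional error is at most $C\|Q+|\nabla Q|\|_{L^{3/2}(|x|>r)}$, which tends to zero by (3.3).

From (5.5) and (5.6), we conclude that
$$\int_{\{|\varphi|\le C\}}Q\beta\le C_\delta\,\ell\Lambda^{-1/2}.\tag{5.7}$$

IV) *Return to the cable.* Set $\Theta=\min(|V-U|,c_0)$ and $m=e\times n$. The function $\Theta$ tends to zero at infinity, and $\varphi$ is constant in the direction $m$. Let $\mathcal T$ be the unit neighbourhood of $\gamma_{\mathcal I}$.

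The points $x\in\mathcal T$ for which $x\cdot n$ lies in the projection of some $4B_i$ fill a volume at most $C\delta\ell$. For the other points,
$$\Theta(x)\le\int_{\mathbb R}(Q\beta)(x+tm)\,dt .$$
Each line of direction $m$ meets $\mathcal T$ in a set of length at most $C$. Thus (5.7) gives
$$\int_{\mathcal T}\Theta\le C\delta\ell+C_\delta\ell\Lambda^{-1/2},$$
with $C$ independent of $\delta$. The oscillation of $V$ on $B(x,1)$ is at most $C\|\nabla v\|_{L^2(B(x,2))}$. Using (5.2), and letting first $\varepsilon$ and then $\delta$ tend to zero, we obtain $\int_{\gamma_{\mathcal I}}\Theta\,ds=o(\ell)$.

Finally, (3.5) and (5.2) give $\int_{\gamma_{\mathcal I}}|V|^2ds\le C\Lambda E\le C\ell$. The part of $\gamma_{\mathcal I}$ where $\Theta=c_0$ has length $o(\ell)$, and the Cauchy–Schwarz inequality on this part ends the proof. □

For $\alpha\ge0$ and $m=(m_2,m_3)\in\mathbb R^2$, we set $G(0,0)=0$ and otherwise
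$$G(\alpha,m)=2\sqrt{\alpha^2+|m|^2}\;(1,0)-\frac{k\alpha+m_2}{\sqrt{\alpha^2+|m|^2}}\;m .$$
Its components are denoted by $G_2,G_3$.

**Proposition 4** *On the open set $\mathcal O=\{\tau\in\,]0,1[\,;\ \overline Z'(\tau)\times U\ne0\}$, we have $\overline Y''''=\overline\kappa\,G(\overline\alpha,\overline Y')$.*

**Proof.** Every point of $\mathcal O$ is interior to an interval $\mathcal I$ as in Proposition 3. Let $\phi$ be smooth and supported in the interior of $\mathcal I$. Set
$$\Psi=(0,\phi(x_1/L)),\qquad\mathsf R=2\pi(2I-T\otimes T),\qquad b=\Lambda^{-3}.$$

Let $\mathsf S(x)=\frac1{8\pi}\big(I/|x|+x\otimes x/|x|^3\big)$ be the fundamental solution of the Stokes equations. It is biharmonic away from the origin, so the moment conditions on $\eta$ give $\mathsf S*\eta_r=\mathsf S$ for $|x|\ge r$. Hence $\mathsf S_0=\mathsf S*(\eta_\varepsilon-\eta_b)$ vanishes for $|x|\ge b$ and equals $\mathsf S+O(1/b)$ for $\varepsilon\le|x|\le b$. It satisfies $|\nabla^j\mathsf S_0|\le C(\varepsilon+|x|)^{-1-j}$ for $j=0,1$.

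We define
$$w(x)=\frac1\Lambda\int_\gamma\mathsf S_0(x-y)\,(\mathsf R\Psi)(y)\,ds(y).$$
This field is smooth, divergence free and supported within distance $b$ of $\gamma$. It vanishes for $x_1\notin L\mathcal I$, and
$$|w|\le C,\qquad\varepsilon|\nabla w|\le C/\Lambda .$$

Let $x_1\in L\mathcal I$, and let $x$ be within $4\varepsilon$ of the point of $\gamma$ with arc length $s_0$ and tangent $T_0$. For the point $y$ of arc length $s_0+s$, with $C\varepsilon\le|s|\le b$, the Hölder continuity of $T$ gives
$$\mathsf S(x-y)=\frac{I+T_0\otimes T_0}{8\pi|s|}+O\big(\varepsilon s^{-2}+|s|^{-1/2}\big).$$
The function $\mathsf R\Psi$ is uniformly $\frac12$-Hölder, and $(I+T\otimes T)\mathsf R=4\pi I$. Therefore
$$w(x)=\frac{\log(b/\varepsilon)}{\Lambda}\Psi(x)+O(1/\Lambda)=\Psi(x)+O(\log\Lambda/\Lambda).$$
Lemma 6, with $\mathcal G=\mathcal I$, gives $\langle F,\Psi-w\rangle=o(\ell/\Lambda)$.

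The convective part of $a_F(v,w)$ is at most $Cb\Lambda^2E=o(\ell/\Lambda)$. The viscous part is given exactly by the Stokes equations for $w$. We obtain
$$\Lambda\mathcal F(\Psi)=\int_\gamma(v^b-v^\varepsilon)\cdot\mathsf R\Psi\,ds+o(\ell).$$

By (3.5) and (5.2), $\int_{\gamma_{\mathcal I}}|v^\varepsilon|^2ds\le CE$. For $r/2\le r'\le r$, the Poincaré inequality and (5.2) give $\int_{\gamma_{\mathcal I}}|v^r-v^{r'}|^2ds\le CE$. Summing over the scales between $b$ and $1$,
$$\int_{\gamma_{\mathcal I}}|v^\varepsilon|+|v^b-V|\;ds\le C\log\Lambda\,(\ell E)^{1/2}=o(\ell).$$
Proposition 3 now yields
$$\Lambda\mathcal F(\Psi)=\int_\gamma\mathsf RU\cdot\Psi\,ds+o(\ell).\tag{5.8}$$
It remains to pass to the limit in (3.2). □

## 6 Existence and non-existence of an equilibrium for the fluid-cable interaction problem

Let
$$f(s)=\sum_{j\ge0}\frac{(-1)^js^{3j+2}}{(3j+2)!},$$
so that $f'''=-f$, $f(0)=f'(0)=0$ and $f''(0)=1$. Let $s_*=3.0167\ldots$ be the first positive zero of $f'$. We define
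$$\kappa_*=(2s_*)^3=219.6\ldots$$
The proofs only use $\kappa_*<224$. This holds because, for $s^3=28$, the alternating series gives $f'(s)/s\le1-\frac{28}{24}+\frac{28^2}{5040}<0$.

We shall need the inequalities
$$G_2(\alpha,m)\ge c\sqrt{\alpha^2+|m|^2},\qquad G_2(\alpha,m)\ge|m_2-k\alpha|,\tag{6.1}$$
the second of which is strict if $\alpha>0$. To check them, set $a=\alpha^2+m_3^2$ and $n=m_2-k\alpha$. Then $G_2=(2a+m_2n)/\sqrt{a+m_2^2}$. The numerator is a positive definite quadratic form in $(\alpha,m)$, and
$$(2a+m_2n)^2-n^2(a+m_2^2)=a\,(4a+4k\alpha n+3n^2).$$
The form $4\alpha^2+4k\alpha n+3n^2$ is positive definite because $k^2<3$.

**Lemma 7** *Let $\alpha\ge0$, $\kappa\ge0$ and $Y\in(H_0^2(]0,1[))^2$, with $(\alpha,Y)\ne(0,0)$. Suppose that $Y''''=\kappa\,G(\alpha,Y')$.*

*If $\alpha>0$, then $\kappa<\kappa_*$. If $\alpha=0$, then $\kappa=\kappa_*$ and $Y$ is a positive multiple of*
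$$Y_*(\tau)=\frac12\Big(1-\frac{f(s_*|1-2\tau|)}{f(s_*)},\ 0\Big).$$

**Proof.** I) Set $\Phi(\tau)=f(2s_*\min(\tau,1-\tau))$ and $\sigma=\operatorname{sign}(\frac12-\tau)$. The function $\Phi$ belongs to $C^2\cap H_0^2$ and is positive on $]0,1[$. It satisfies $\Phi'''=-\kappa_*\sigma\Phi$ and $\int\sigma\Phi=0$. Hence
$$\kappa\int G_2\Phi=\int Y_2''\Phi''=\kappa_*\int\sigma\Phi\,(Y_2'-k\alpha)\le\kappa_*\int G_2\Phi .$$
By (6.1), $\kappa\le\kappa_*$, and the inequality is strict if $\alpha>0$.

II) Let $\alpha=0$ and $m=Y'$. Then $\kappa>0$, and $m_2'''$ is non-negative and not identically zero. The function $m_2$ has mean zero, so it vanishes at $0$, at $1$ and at an interior point $\tau_0$.

We can write $m_2(\tau)=\tau(\tau-\tau_0)(\tau-1)\,m_2[0,\tau_0,1,\tau]$. The third divided difference is positive, since it is the integral of $m_2'''$ against a kernel positive on $]0,1[$. Thus $m_2>0$ on $]0,\tau_0[$, $m_2<0$ on $]\tau_0,1[$, and $m_2'(\tau_0)<0$.

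The other equation is $Y_3''''=-\kappa(m_2/|m|)Y_3'$. The integral of $Y_3Y_3'$ is non-negative on $[0,\tau_0]$ and non-positive on $[\tau_0,1]$. Therefore
$$\int|Y_3''|^2\le\kappa\int_0^{\tau_0}(Y_3Y_3')_-+\kappa\int_{\tau_0}^1(Y_3Y_3')_+\le\frac\kappa2\,\|Y_3\|_{L^2}\|Y_3'\|_{L^2}.$$
The Wirtinger inequality gives $\|Y_3'\|_{L^2}\le\|Y_3''\|_{L^2}/2\pi$. The first eigenvalue of the clamped beam is $(4.730\ldots)^4>22^2$, so $\|Y_3\|_{L^2}\le\|Y_3''\|_{L^2}/22$. Since $\kappa<224<88\pi$, we obtain $Y_3=0$.

III) We now have $m_2'''=\kappa|m_2|$. In the variable $s=\kappa^{1/3}|\tau-\tau_0|$, and up to a common positive factor, $|m_2|$ equals $f'+\beta f$ on one side of $\tau_0$ and $f'-\beta f$ on the other, for some $\beta\ge0$. The ends of $[0,1]$ correspond to the first positive zeros of these two functions.

Suppose that $\beta>0$. Then $f'+\beta f$ is positive on $]0,s_*]$, and its integral up to its first zero exceeds $f(s_*)$. The function $f'-\beta f$ vanishes before $s_*$, and its corresponding integral is less than $f(s_*)$. This contradicts $\int m_2=0$.

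So $\beta=0$, $\tau_0=\frac12$ and $\kappa^{1/3}=2s_*$. One integration gives $Y_*$. □

**Theorem 1** *Let $0<|k|<\sqrt3$. Consider a sequence of equilibria with $\varepsilon_n\to0$, $L_n\ge1$ and $\kappa_n\to\overline\kappa<\infty$. Then $\overline\kappa\le\kappa_*$. Moreover:*

*a) If $\overline\kappa<\kappa_*$, the functions $u_n(L_n\cdot)/L_n$ are bounded in $H^2(]0,1[)$. Each of their limit points in $C^1$ is a clamped solution of $y''''=\overline\kappa\,G(1,y')$.*

*b) If $\overline\kappa=\kappa_*$, then $\ell_n/L_n\to\infty$ and $u_n(L_n\cdot)/\ell_n\to Y_*$ in $C^1([0,1])$.*

**Proof.** Take any subsequence as in Section 5. Since $\int|\overline Z'|=1$, we have $(\overline\alpha,\overline Y)\ne(0,0)$. We first extend Proposition 4 to the whole interval.

Let $\mathcal N=\,]0,1[\,\setminus\mathcal O$. On $\mathcal N$, the vector $\overline Z'$ is a multiple of $U$. Since $k\ne0$, this means that $\overline Y'=(\overline\alpha/k,0)$. The derivative of a Sobolev function vanishes almost everywhere on each of its level sets. So (5.1) gives
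$$\overline Y''=\overline Y'''=\overline Y''''=0\qquad\text{a.e. on }\mathcal N .$$
If $\overline\alpha=0$, the equation therefore holds on $\mathcal N$ too, because $G(0,0)=0$.

Let $\overline\alpha>0$. By Proposition 4 and (6.1), $\overline Y_2''''\ge0$ almost everywhere, so $\overline Y_2''$ is convex. If $\mathcal N$ had positive measure, $\overline Y_2''$ and its derivative would vanish at the same point. Then $\overline Y_2''\ge0$ everywhere, and the clamping would force $\overline Y_2'=0$. This contradicts $\overline Y_2'=\overline\alpha/k$ on $\mathcal N$. So $\mathcal N$ has measure zero.

Lemma 7 thus applies to every subsequential limit. It gives $\overline\kappa\le\kappa_*$, with equality if and only if $\overline\alpha=0$. Assertion a) follows from (4.7) and the homogeneity of $G$. Assertion b) follows because $\int|Y_*'|=1$. □

**Theorem 2** *Let $0<|k|<\sqrt3$ and $0<\kappa_0<\kappa_*<\kappa_1\le\kappa_2<\infty$. There is $\varepsilon_0>0$, depending only on these numbers and on $S$, such that for all $0<\varepsilon<\varepsilon_0$ and all $L\ge1$:*

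*i) if $0<\kappa\le\kappa_0$, the fluid-cable problem has at least one equilibrium;*

*ii) if $\kappa_1\le\kappa\le\kappa_2$, it has no equilibrium.*

**Proof.** If ii) failed, there would be a sequence of equilibria with $\varepsilon_n\to0$ and $\overline\kappa\ge\kappa_1$. This contradicts Theorem 1. It remains to prove i).

I) *A priori bound.* By Theorem 1 a), there is $R$ with the following property. For $\varepsilon$ small, $L\ge1$ and $\kappa\le\kappa_0$, the displacement of every equilibrium lies in the interior of
$$\mathcal B=\{u\in H;\ L^{1/2}\|u''\|_{L^2}\le R\}.$$
The elements of $\mathcal B$ satisfy $|u'|\le R$. Let $\Pi$ be the radial retraction of $H$ onto $\mathcal B$. We now fix $\varepsilon$ small, $L$ and $D$.

II) *Extension of the wind.* For $u\in\mathcal B$, let $\overline u$ be a mollification of $u$ at scale $\varepsilon$, and set $y=x'-\overline u(x_1)$. The field
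$$A=k\,y_2\nabla y_3+\big((1-k\overline u_2')y_3+k\overline u_3'y_2,\ 0,\ 0\big)$$
satisfies $\operatorname{curl}A=U$. On $K_u^{2\varepsilon}$, we have $|\nabla^jA|\le C_R\varepsilon^{1-j}$ for $j\le2$. Cutting $A$ off and taking the curl, we obtain a divergence free field $w_u$, supported in $K_u^{2\varepsilon}$ and equal to $U$ on $K_u$, with $|w_u|+\varepsilon|\nabla w_u|\le C_R$.

The set $K_u$ fills a fraction at least $c_R$ of every ball of radius $4\varepsilon$ centred on it. Hence, for any field $v$,
$$\|v\|_{L^2(K_u^{2\varepsilon})}\le C_R\big(\varepsilon\|\nabla v\|_{L^2}+\|v\|_{L^2(K_u)}\big).\tag{6.2}$$

III) *Penalized problem.* For large $n$, let $\mathcal V_n$ be the space of divergence free fields of $H_0^1(B(0,n))$, extended by zero. We look for $v\in U+\mathcal V_n$ and $u=\Pi\widetilde u$, with $\widetilde u\in H$, such that
$$\begin{cases}a_F(v,w)+n\displaystyle\int_{K_u}v\cdot w=0,&\forall w\in\mathcal V_n,\\[2mm] a_S(\widetilde u,\psi)=n\displaystyle\int_{K_u}v\cdot(0,\psi),&\forall\psi\in H.\end{cases}\tag{6.3}$$
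After inverting the Stokes operator and $a_S$, this is a fixed point equation $(u,v-U)=\mathcal S(u,v-U)$. The map $\mathcal S$ is continuous and compact on $(C^1([0,L]))^2\times\mathcal V_n$.

Consider a fixed point of $t\mathcal S$, with $0\le t\le1$. Then $u\in\mathcal B$. Testing with $v-U+w_u$ and using (6.2), we obtain
$$\|\nabla v\|_{L^2}^2+tn\|v\|^2_{L^2(K_u)}\le\|\nabla v\|_{L^2}\big(\|\nabla w_u\|_{L^2}+C_R\varepsilon\|\nabla v\|_{L^2}+C_Rt\|v\|_{L^2(K_u)}\big).$$
For $\varepsilon$ small in terms of $R$, and $n$ large, the left side is bounded independently of $t$ and $n$. The theorem of Schaefer gives a solution $(u_n,v_n)$ of (6.3).

IV) *Passage to the limit.* For $\psi\in H$, choose a compactly supported, divergence free field $w_\psi$ equal to $(0,\psi)$ on a fixed ball containing all the $K_u$, $u\in\mathcal B$. We can do this with a fixed support and with $\|w_\psi\|_{H^1}\le C_{R,L}\|\psi\|_{H^1}$. Then $a_S(\widetilde u_n,\psi)=-a_F(v_n,w_\psi)$, so $\widetilde u_n$ is bounded in $H^3$.

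Along a subsequence, $\widetilde u_n\to\widetilde u$ strongly in $H$, and $u_n\to u=\Pi\widetilde u=\lambda\widetilde u$, with $0<\lambda\le1$. We take $\lambda=1$ if $\widetilde u\in\mathcal B$. Also $\nabla v_n\to\nabla v$ weakly in $L^2$, $v_n\to v$ strongly in $L^4_{loc}$, and $v-U\in L^6$.

The bound on the penalty term gives $v=0$ on $K_u$. A field equal to $(0,\psi)$ near $K_u$ has the same value on $K_{u_n}$ for large $n$. Passing to the limit in (6.3), we see that $(u,v)$ is an equilibrium for the stiffness $D/\lambda$, that is, for the parameter $\lambda\kappa\le\kappa_0$.

By I), $u$ is interior to $\mathcal B$. Hence $\lambda=1$. □

**Remark.** Consider the least squares problem $\mathcal P$ of [19], without external load, after adding the wind $U$ and the convective term to the fluid equations. A state of zero cost is an equilibrium. So, in case ii), no control has zero cost. For this version of the question left open in [19], no condition on the set of admissible controls can produce an exact solution.

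**Remark.** The closest existence result is that of Bianca, Bocchi and Gazzola [2], for a beam crossing a three-dimensional channel and for small flows. Small data are also assumed in [9, 10, 17]. In [3, 4] the speed is arbitrary, but the body is rigid, so its size does not grow with its displacement. The proof of i) combines standard penalization with Leray's invading domains and the theorem of Schaefer; the last two are also used in [4].

**Remark.** The matrix $\mathsf R$ is the resistive force law of Gray and Hancock [11]. Inertial corrections were computed formally in [15]. Rigorous results for Stokes flow and regular filaments are in [14, 18]. The use of an explicit corrector in Proposition 4 follows the homogenization of small holes [1]. The additional point in (5.8) is that it holds for every Navier–Stokes equilibrium, with no bound on the length and no hypothesis on the rest of the shape.

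**Remark.** Proposition 3 is related to Leray's problem in the plane, where the velocity prescribed at infinity may be lost in a limit of invading domains. Korobkov and Ren [16] excluded this loss at small Reynolds number. A plane velocity estimate which is linear in the Dirichlet integral is proved in [12]. The differential inequality used here for $|\nabla V|$ is modelled on Constantin's $L^1$ estimate of the vorticity [6].

**Remark.** The number $\varepsilon_0$ is not explicit and depends on $\kappa_2$. We do not prove non-existence for all large $\kappa$ at a fixed thickness. The cases $k=0$ and $|k|\ge\sqrt3$ are not treated. For $k=0$, a strongly deflected cable can align with the wind and lie in its own wake, and Proposition 3 then gives no information.

## Conclusions

A steady fluid-structure problem can fail to have a solution although the fluid and structure problems are separately solvable and contact is impossible.

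For a thin cable under the assumptions (2.2), the transition takes place at $\kappa_*=219.6\ldots$ in the limit of zero thickness. This value does not depend on the cross section, on the span, or on the angle of the wind in the stated range. Along equilibria whose parameter tends to $\kappa_*$ as the thickness vanishes, the ratio of length to span diverges and the normalized shape tends to $Y_*$.

The result concerns the linear beam law. In the range of Theorem 2 ii), the failure of a partitioned procedure to converge cannot be repaired by a better coupling algorithm. A steady description there requires a different model, for example one in which the cable resists stretching.
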